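# Distributions with several reciprocal symmetries, exact or approximate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jones and Arnold described the densities that are both log-symmetric and R-symmetric, or doubly symmetric. Each of these properties says that a power-weighted version of the distribution is log-symmetric. We describe the nondegenerate distributions, in any dimension and with or without a density, that have this property for an arbitrary set of powers. In particular, double symmetry of $Y^{\gamma_1}$ and $Y^{\gamma_2}$ forces $Y$ to be lognormal precisely when $\gamma_2/\gamma_1$ is irrational, which proves their conjecture. We then let the symmetries hold only to within $\varepsilon$ in total variation. The Jones–Arnold theorem survives with an explicit error that is linear in $\varepsilon$. For log-symmetry and $r>d$ further symmetries in dimension $d$, with spanning powers and bounded, uniformly nondegenerate centres, we find, up to constants, the best concave bound on a Kolmogorov-type distance from the lognormal family. The best exponent of $\varepsilon$ that any choice of powers can achieve is $1-d/r$.

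**AMS subject classifications:** Primary 62E10; secondary 60E05, 11J13.

**Keywords and phrases:** Diophantine approximation, double symmetry, lognormal distribution, stability of characterisations, weighted distribution.

## 1. Introduction

Suppose that $Y$ is a random vector with $d$ positive coordinates, and write $P$ for the law of $W=\log Y$, the logarithm being taken coordinatewise. For $t,m\in\mathbb R^d$, call $P$ *$t$-symmetric about $m$* if

$$e^{t\cdot w}P(dw)\quad\text{is invariant under the reflection}\quad S_m:w\mapsto 2m-w. \tag{1}$$

Call $P$ *$T$-symmetric* if, for each $t$ in the set $T$, it is $t$-symmetric about some centre $m_t$. Call it *nondegenerate* if it is not concentrated on an affine hyperplane.

Two cases of (1) are familiar when $d=1$ and $Y$ has density $f$. The case $t=0$, $m=\log\delta$ is log-symmetry, $y^2f(\delta y)=f(\delta/y)$. The case $t=-1$, $m=\log\theta$ is the R-symmetry of Mudholkar and Wang [9], $f(\theta y)=f(\theta/y)$. (Identities between densities are meant almost everywhere.) More generally, for $\gamma>0$, $Y^\gamma$ is R-symmetric exactly when $P$ is $(-\gamma)$-symmetric.

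Jones and Arnold ([5], Theorem 1) found all the doubly symmetric (DS) densities, which is the absolutely continuous case of $d=1$, $T=\{0,-1\}$. They built on Pakes's [10] description of the laws for which length biasing is a rescaling, where periodic modifications of the lognormal already appear; see also [8]. They argued from multiple periodicities that $Y$ is lognormal if all its positive powers are DS, and conjectured that two suitable powers are enough. In $\mathbb R^d$, Letac, Mattner and Piccioni ([7], Theorem 2) showed that $P$ is normal if all its exponential tilts exist and are symmetric, which is the case $T=\mathbb R^d$.

Here we treat every $T$, every $d$ and every nondegenerate $P$ (Theorem 1). The conjecture is a short consequence, as is the fact that $d+2$ symmetries, and no fewer, can force lognormality.

Most of our effort goes into approximate symmetry. Theorem 2 is a quantitative form of the Jones–Arnold theorem. Theorem 3 says how close to lognormality finitely many approximate symmetries bring us when their centres are suitably restricted, and thereby which powers are the best ones to choose. Diophantine conditions have entered the stability theory of other characterisations, notably in work of Yanushkevichius and Yanushkevichiene [12]; see also [4]. We know of no earlier stability result for double symmetry.

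These theorems are in Section 2. Particular sets $T$ are examined in Section 3, and Section 4 marks out some limits of the results.

## 2. Main results

We write $S_m\eta$ for the image under $S_m$ of a locally finite signed measure $\eta$, and $\|\eta\|$ for the total mass of $|\eta|$. Define

$$J_{t,m}\eta=e^{2t\cdot(m-w)}S_m\eta,\qquad V_{t,m}=J_{0,0}J_{t,m}.$$

Then $J_{t,m}$ is an involution, and (1) says that $J_{t,m}P=P$. Also $V_{t,m}\eta(dw)=e^{2t\cdot(w+m)}\eta(dw+2m)$, which gives a real form of the Weyl commutation relation:

$$V_{t,m}V_{t',m'}=e^{2(t'\cdot m-t\cdot m')}V_{t+t',m+m'}=e^{4(t'\cdot m-t\cdot m')}V_{t',m'}V_{t,m}. \tag{2}$$

For an invertible symmetric matrix $\Sigma$, put $g_\Sigma(w)=\exp(-\frac12w\cdot\Sigma^{-1}w)$. Expanding $g_\Sigma(2m-w)$ shows that

$$J_{t,m}(g_\Sigma\,\eta)=e^{2(t-\Sigma^{-1}m)\cdot(m-w)}\,g_\Sigma\,S_m\eta. \tag{3}$$

Throughout, $G$ is the additive group generated by the differences of elements of $T$.

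### 2.1. Exact symmetry

**Theorem 1.** *Let $T\subseteq\mathbb R^d$ and $t_0\in T$. A nondegenerate law $P$ is $T$-symmetric with centres $m_t$ if and only if, for some $a\in\mathbb R^d$ and positive definite $\Sigma$,*

$$P(dw)=g_\Sigma(w-a)\,\rho(dw),\qquad m_t=a+\Sigma t\quad(t\in T), \tag{4}$$

*where the locally finite measure $\rho$ is symmetric about $m_{t_0}$ and invariant under translation by every element of $2\Sigma\overline G$. All nondegenerate $T$-symmetric laws are normal if and only if $G$ is dense in $\mathbb R^d$.*

*Proof.* The map $S_mS_{m'}$ is translation by $2(m-m')$, and the periods of a locally finite measure form a closed group. So the condition on $\rho$ says that $\rho$ is symmetric about $a+\Sigma t$ for every $t\in T$. Since $e^{t\cdot w}g_\Sigma(w-a)$ is positive and symmetric about $a+\Sigma t$, this is equivalent to $T$-symmetry with those centres. For the first assertion, we therefore need only prove that the centres have the form $a+\Sigma t$.

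Let $L(s)=\int e^{s\cdot w}P(dw)$. Taking total masses in $J_{t,m}P=P$, or in $V_{t,m}P=P$, gives

$$L(2t)=e^{2t\cdot m}. \tag{5}$$

In particular $L(t_0)<\infty$. Tilting by $t_0$ and translating, we may assume that $t_0=0$ and $m_0=0$. Then $V_{t,m_t}P=P$ for $t\in T$. By (2), the pairs $(t,m)$ with $V_{t,m}P=P$ form an additive group, and any two of them satisfy

$$t'\cdot m=t\cdot m'. \tag{6}$$

By (5), the convex function $L$ is finite on $2G$. It is hence finite and continuous on the linear span $E$ of $T$.

Suppose that a finite real combination $\sum c_jt_j$ of elements of $T$ vanishes while $\sum c_jm_{t_j}\ne0$. Put $(t^N,m^N)=\sum\lfloor Nc_j\rfloor(t_j,m_{t_j})$. As $N\to\infty$, $t^N$ stays bounded and $|m^N|\to\infty$, while $t^N\cdot m^N$ is bounded by (5). For a ball $B$ with $P(B)>0$, it follows that

$$P(B+2m^N)=\int_Be^{-2t^N\cdot(w+m^N)}P(dw)$$

stays away from zero, which is impossible. Thus $m_t=Mt$ for a linear map $M:E\to\mathbb R^d$.

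By (6), the form $t'\cdot Mt$ is symmetric on $E$. For $t\in G$,

$$q(t):=t\cdot Mt=\tfrac12\log\int\cosh(2t\cdot w)\,P(dw).$$

This is nonnegative, and by nondegeneracy it tends to infinity with $|t|$. Every point of $E$ is within a bounded distance of $G$, so $q\ge0$ on $E$. If $q(v)=0$ for some $v\neq0$, then $q(Nv+x)=q(x)$ for $x\in E$, and $q$ is bounded on an unbounded subset of $G$. Hence $q$ is positive definite.

Relative to $E\oplus E^\perp$, we can now extend $M=\binom{M_1}{M_2}$ to the positive definite matrix

$$\Sigma=\begin{pmatrix}M_1&M_2^{\mathsf T}\\M_2&M_2M_1^{-1}M_2^{\mathsf T}+I\end{pmatrix}.$$

This proves (4).

If $G$ is dense, $\rho$ is a multiple of Lebesgue measure and $P$ is normal. Otherwise there is a $u\ne0$ with $u\cdot G\subseteq\mathbb Z$. The density proportional to $g_I(w)[1+\cos\{\pi u\cdot(w-t_0)\}]$ is then $T$-symmetric and not normal. □

**Corollary 1.** *(a) Let $d=1$ and $\gamma_1,\gamma_2>0$. Double symmetry of $Y^{\gamma_1}$ and $Y^{\gamma_2}$ forces a nonconstant $Y$ to be lognormal if and only if $\gamma_2/\gamma_1$ is irrational.*

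*(b) The smallest sets $T\subset\mathbb R^d$ for which all nondegenerate $T$-symmetric laws are normal have $d+2$ elements.*

*Proof.* In (a), $G=\gamma_1\mathbb Z+\gamma_2\mathbb Z$. For (b), a group with at most $d$ generators is a lattice or lies in a proper subspace, whereas Kronecker's theorem supplies dense groups with $d+1$ generators. □

### 2.2. Approximate double symmetry

For the original pair of symmetries, stability holds with an explicit constant. For $k>1$, put

$$\Theta(k)=\sum_{l=0}^\infty k^{-2l(l+1)}\le1+\sqrt{\frac{\pi}{8\log k}}.$$

**Theorem 2.** *Let $d=1$ and $k=\delta/\theta>1$. Let $P_0$ be a law that is $0$-symmetric about $\log\delta$, and $P_1$ a law that is $(-1)$-symmetric about $\log\theta$. If a law $P$ satisfies $\|P-P_0\|\le\varepsilon$ and $\|P-P_1\|\le\varepsilon$, then some law $Q$ with both symmetries, about the same centres, satisfies*

$$\|P-Q\|\le9\,\Theta(k)\,\varepsilon.$$

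*The order $(\log k)^{-1/2}$ of the constant as $k\downarrow1$ cannot be improved.*

*Proof.* Replace $W$ by $\log\delta-W$, and put $s=\log k$ and $g=g_s$. Now $P_0$ is symmetric about $0$ and $P_1$ is $1$-symmetric about $s$. Let $\nu=P_0/g$, let $\tau$ be translation by $2s$, and set $\zeta=\nu-\tau\nu=\nu-S_s\nu$.

By (3), $g\zeta=\eta-J_{1,s}\eta$ with $\eta=P_0-P_1$. The multiplier in $J_{1,s}$ is at most one on $(s,\infty)$, so

$$\int_{(s,\infty)}g\,d|\zeta|\le|\eta|((s,\infty))+|\eta|((-\infty,s))\le2\varepsilon.$$

Let $\rho$ be the $2s$-periodic measure that agrees with $\nu$ on $[-s,s]$. It is symmetric about $0$ and $s$. Telescoping gives

$$\nu-\rho=\sum_{l\ge0}\tau^l\big(\zeta|_{(s,\infty)}\big)\quad\text{on }(s,\infty).$$

Since $g(w+2sl)\le k^{-2l(l+1)}g(w)$ for $w>s$, and $\nu-\rho$ is symmetric, $\|P_0-g\rho\|\le4\Theta(k)\varepsilon$. Normalising $g\rho$ costs at most as much again, and produces $Q$. (If $\rho=0$, then $9\Theta(k)\varepsilon>2$ and we take $Q=N(0,s)$.)

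For the last claim, let $P=P_0$ be uniform on $[-\sqrt s,\sqrt s]$, and let $P_1$ have density proportional to $e^{-w}$ on $[s-\sqrt s,s+\sqrt s]$. Then we may take $\varepsilon=O(\sqrt s)$. Under any $Q$ with both symmetries, the law of $W/\sqrt s$ is $g_1$ times a measure of period $2\sqrt s$, so it tends weakly to $N(0,1)$ as $s\to0$. Thus $\|P-Q\|$ stays away from zero. □

### 2.3. Distance from lognormality

Now fix $K>1$ and a finite set $T=\{t_0=0,t_1,\dots,t_r\}$ in which $t_1,\dots,t_d$ are a basis of $\mathbb R^d$. Call centres $m_0,\dots,m_r$ *admissible* if

$$|m_j-m_0|\le K|t_j|\ \text{ for all }j,\qquad|\det(m_1-m_0,\dots,m_d-m_0)|\ge K^{-1}|\det(t_1,\dots,t_d)|. \tag{7}$$

For double symmetry this reads $K^{-1}\le|\log(\delta/\theta)|\le K$. Section 4 shows that neither half of (7) can simply be dropped.

Let $\mathcal A(\varepsilon)$ consist of the laws $P$ for which there are admissible centres and laws $P_0,\dots,P_r$ such that each $P_j$ is $t_j$-symmetric about $m_j$ and $\|P-P_j\|\le\varepsilon$. No density or moment is assumed, nor any linear relation among the centres. Our interest is in

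$$D(\varepsilon)=\sup_{P\in\mathcal A(\varepsilon)}\ \inf_{\Phi\text{ normal}}\ \sup_{H\text{ a half-space}}|P(H)-\Phi(H)|.$$

For $d=1$, this is the worst Kolmogorov distance of $Y$ from the lognormal family.

Let $\alpha_j\in\mathbb R^d$ be the coordinate vector of $t_j$ in the basis $t_1,\dots,t_d$. For $n\in\mathbb Z^d\setminus\{0\}$ and $\varepsilon>0$, define

$$\chi(n)=\max_j\operatorname{dist}(n\cdot\alpha_j,\mathbb Z),\qquad\Omega(\varepsilon)=\sup_{n\ne0}\min\Big\{\frac1{|n|},\frac{\varepsilon}{\chi(n)}\Big\},$$

with $\varepsilon/0=\infty$. Below, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and may change from line to line. They depend only on $T$, $K$ and, in Lemma 1, the chosen basis.

**Theorem 3.** *For all $\varepsilon>0$:*

*(i) $D(\varepsilon)\le C\,\Omega(\varepsilon)$;*

*(ii) $D(\varepsilon)\ge c/|n|$ for every $n\neq0$ such that $\varepsilon\ge C\chi(n)/|n|$.*

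*Consequently, the least concave majorant of $D$ on $(0,\infty)$ lies between two positive constant multiples of $\Omega$.*

The proof rests on an approximate version of (4).

**Lemma 1.** *Fix a basis $b_1,\dots,b_d$ of $\mathbb R^d$ contained in $G$. There is an $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $P\in\mathcal A(\varepsilon)$ with $m_0=0$. Then there are a symmetric matrix $\Sigma$ with eigenvalues in $[c,C]$, vectors $z_i=\Sigma b_i+O(\varepsilon)$, and a measure $\rho$, symmetric about $0$ and with periods $2z_1,\dots,2z_d$, such that $Q=g_\Sigma\rho$ is a probability measure and*

$$\|P-Q\|\le C\varepsilon,\qquad m_j=\Sigma t_j+O(\varepsilon),\qquad\rho(F)\le C,\qquad|\rho-S_{m_j}\rho|(F)\le C\varepsilon$$

*for all $j$. Here $F$ is the half-open parallelepiped spanned by the $2z_i$.*

*Proof.* Write $J_j=J_{t_j,m_j}$ and $V_j=V_{t_j,m_j}$. Write $\eta\approx\eta'$ if $|\eta-\eta'|(\{|w|\le R\})\le C_R\,\varepsilon$ for every $R$, where $C_R$ depends only on $R$ and the fixed data. This relation is preserved by each $J_j$ and each $S_{m_j}$.

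*Step 1: control of the tails.* For finite $\eta$, let

$$\Delta(\eta)=\max_j|\eta-J_j\eta|(H_j),\qquad H_j=\{w:t_j\cdot(w-m_j)\ge0\},$$

so that $H_0=\mathbb R^d$. The multiplier in $J_j$ is at most one on $H_j$. Since $P-J_jP=(P-P_j)-J_j(P-P_j)$, we have $\Delta(P)\le2\varepsilon$. Moreover, $J_j$ changes the sign of $P-J_jP$, and $S_{m_j}$ maps the complement of $H_j$ into $H_j$. Hence $P\approx J_jP$.

For $1\le j\le d$, let $A_j=\{w:2t_j\cdot(w-m_j)\ge\log(4d)\}$. Then

$$|\eta|(A_j)\le\Delta(\eta)+\frac{\|\eta\|}{4d},\qquad|\eta|(-A_j)\le|\eta|(A_j)+\Delta(\eta).$$

By (7), the sets $\pm A_j$ cover the complement of a fixed ball $B$. Summing gives

$$\|\eta\|\le2|\eta|(B)+6d\,\Delta(\eta). \tag{8}$$

In particular, $P(B)\ge1/4$ for small $\varepsilon$.

*Step 2: the centres.* Both $V_iV_jP(B)$ and $V_jV_iP(B)$ equal $P(B)+O(\varepsilon)$. So (2) gives

$$t_i\cdot m_j-t_j\cdot m_i=O(\varepsilon). \tag{9}$$

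Define $M$ by $Mt_i=m_i$ for $1\le i\le d$, and put $\Sigma=(M+M^{\mathsf T})/2$. By (9), $M-\Sigma=O(\varepsilon)$. Another use of (9) gives $t_i\cdot(m_j-\Sigma t_j)=O(\varepsilon)$ for $i\le d$, whence $m_j=\Sigma t_j+O(\varepsilon)$ for every $j$. By (7), the eigenvalues of $\Sigma$ have absolute values in $[c,C]$ when $\varepsilon$ is small.

Let $\nu=P/g_\Sigma$. Since $t_j-\Sigma^{-1}m_j=O(\varepsilon)$, (3) shows that $\nu\approx S_{m_j}\nu$. Composing reflections,

$$\nu\approx\text{the translate of $\nu$ by }2\textstyle\sum_jn_jm_j \tag{10}$$

for any integers $n_j$, with constants that also depend on $\max|n_j|$.

*Step 3: positivity.* Suppose that $\Sigma$ has a negative eigenvalue, with unit eigenvector $v$. Given $\ell\ge1$, (7) lets us choose $z=2\sum_{i\le d}n_im_i$ with integers $|n_i|\le C\ell$ and $|z-\ell v|\le C$. On $B+z$ we have $g_\Sigma\ge e^{c\ell^2-C\ell}$. Also $\nu(B)\ge c$, so (10) yields

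$$1\ge P(B+z)\ge e^{c\ell^2-C\ell}(c-C_\ell\,\varepsilon).$$

Fixing $\ell$ large and then $\varepsilon_0$ small gives a contradiction. Thus $\Sigma$ is positive definite.

*Step 4: periodisation.* Fix integers $n_{ij}$ with $b_i=\sum_jn_{ij}t_j$, and put $z_i=\sum_jn_{ij}m_j$. Let $\rho_1$ be the periodic extension of $\nu|_F$, and let $\rho=(\rho_1+S_0\rho_1)/2$.

A given ball meets only cells whose integer coordinates are bounded, so (10) gives $\rho_1\approx\nu$. Hence $\rho\approx\nu$ and $\rho\approx S_{m_j}\rho$. This proves the two bounds on $F$.

Both $\rho$ and $S_{m_j}\rho$ are periodic. Using (3), and summing over cells against the Gaussian factor,

$$\|g_\Sigma\rho-J_j(g_\Sigma\rho)\|\le\int g_\Sigma\,d|\rho-S_{m_j}\rho|+C\varepsilon\int e^{C|w|}g_\Sigma\,dS_{m_j}\rho\le C\varepsilon.$$

Applying (8) to $P-g_\Sigma\rho$ now gives $\|P-g_\Sigma\rho\|\le C\varepsilon$. Finally, multiply $\rho$ by the normalising factor, which is $1+O(\varepsilon)$. □

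*Proof of Theorem 3.* (i) We combine Fourier smoothing with a spacing argument of the kind used for the discrepancy of the sequence $(n\alpha)$ [6]. Compare [1] for Diophantine conditions in normal approximation.

Since $\Omega(\varepsilon)\ge\min(1,2\varepsilon)$, we may assume that $\varepsilon\le\varepsilon_0$. Translate so that $m_0=0$, and apply Lemma 1 with $b_i=t_i$. It is enough to compare $Q$ with $N(0,\Sigma)$.

Define $\xi_n$ by $\xi_n\cdot z_i=\pi n_i$, so that $c|n|\le|\xi_n|\le C|n|$. Put

$$a_n=\int_Fe^{-i\xi_n\cdot w}\rho(dw),\qquad\Gamma(\xi)=e^{-\xi\cdot\Sigma\xi/2},$$

and note that $|a_n|\le C$. By Poisson summation, $Q$ has characteristic function $\widehat Q(\xi)=A\sum_na_n\Gamma(\xi+\xi_n)$, where $A=\int g_\Sigma\,dw/\operatorname{vol}F\le C$. As $\widehat Q(0)=1$,

$$\widehat Q(\xi)-\Gamma(\xi)=A\sum_{n\ne0}a_n\{\Gamma(\xi+\xi_n)-\Gamma(\xi)\Gamma(\xi_n)\}. \tag{11}$$

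The measure $S_{m_j}\rho$ is the translate of $\rho$ by $2m_j$. Lemma 1 therefore gives $|a_n|\,|1-e^{-2i\xi_n\cdot m_j}|\le C\varepsilon$, and also $\xi_n\cdot m_j=\pi n\cdot\alpha_j+O(\varepsilon|n|)$. So, for a constant $C_1$,

$$|a_n|\{4\chi(n)-C_1\varepsilon|n|\}\le C\varepsilon.$$

Set $h=\varepsilon/\Omega(\varepsilon)$ and $N=\min(1/4,1/C_1)/\Omega(\varepsilon)$. If $N<1$, then $\Omega(\varepsilon)\ge c$ and there is nothing to prove. This covers $r=d$, for which $\Omega=1$. Otherwise, the definition of $\Omega$ and the last display give

$$\chi(n)\ge h\quad(0<|n|\le2N),\qquad|a_n|\le\frac{C\varepsilon}{\chi(n)}\quad(0<|n|\le N). \tag{12}$$

Fix a unit vector $v$. Esseen's inequality ([3], Section XVI.3) says that, for any $U>0$, the Kolmogorov distance between the projections on $v$ of $Q$ and $N(0,\Sigma)$ is at most

$$\frac1\pi\int_{-U}^U|\widehat Q(xv)-\Gamma(xv)|\frac{dx}{|x|}+\frac CU.$$

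Take $U=cN$, with $c$ so small that $|\xi_n|\ge2U$ whenever $|n|>N$.

Consider the expression in braces in (11) at $\xi=xv$. It vanishes at $x=0$, and for $|x|\le|\xi_n|/2$ its derivative in $x$ is $O(e^{-c|n|^2})$. The integral of its modulus against $dx/|x|$ over that range is thus $O(e^{-c|n|^2})$. The range $|\xi_n|/2<|x|\le U$ is empty unless $|n|\le N$, in which case it contributes $O(\beta_n)$, where

$$\beta_n=|n|^{-1}\exp\{-c\operatorname{dist}(\xi_n,\mathbb Rv)^2\}.$$

With $c$ small here, the first contribution is also $O(\beta_n)$. The Kolmogorov distance is therefore at most

$$\frac CN+C\varepsilon\sum_{0<|n|\le N}\frac{\beta_n}{\chi(n)}. \tag{13}$$

Let $q=r-d+1$ and $p=q/(q-1)>1$. Uniformly in $v$,

$$\sum_{n\neq0}\beta_n^p\le C\int(1+|\xi|)^{-p}e^{-c\operatorname{dist}(\xi,\mathbb Rv)^2}d\xi\le C.$$

By (12), the points $(n\cdot\alpha_j)_{j>d}$ with $|n|\le N$ are $h$-separated in the maximum metric on the torus $(\mathbb R/\mathbb Z)^{r-d}$. At most $C2^{l(r-d)}$ of them can have $\chi(n)<2^{l+1}h$. Hence

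$$\sum_{0<|n|\le N}\chi(n)^{-q}\le C\sum_{l\ge0}2^{l(r-d)}(2^lh)^{-q}\le Ch^{-q}.$$

By Hölder's inequality, (13) is at most $C/N+C\varepsilon/h\le C\Omega(\varepsilon)$.

(ii) First suppose that $|n|\ge n_0$, a large fixed integer. Define $u$ by $u\cdot t_i=n_i$ for $1\le i\le d$, so that $c|n|\le|u|\le C|n|$. Let $e_j$ be $u\cdot t_j=n\cdot\alpha_j$ minus a nearest integer, and put

$$m_j=t_j-e_ju/|u|^2.$$

Then $u\cdot m_j\in\mathbb Z$ and $|m_j-t_j|\le C\chi(n)/|n|$, with $m_j=t_j$ for $j\le d$. These centres are admissible when $n_0$ is large.

Let $P$ have density proportional to $g_I(w)\{1+\cos(\pi u\cdot w)\}$. This density is at most twice the standard normal one. The law $P_j\propto e^{(m_j-t_j)\cdot w}P$ is $t_j$-symmetric about $m_j$, and $\|P-P_j\|\le C|m_j-t_j|$. So $P\in\mathcal A(\varepsilon)$ whenever $\varepsilon\ge C\chi(n)/|n|$.

Project on $u/|u|$, and take the three intervals of length $1/|u|$ centred at $0$, $1/|u|$ and $2/|u|$. The cosine has averages $2/\pi$, $-2/\pi$ and $2/\pi$ on them. For large $n_0$, each outer interval thus has at least $c/|n|$ more probability than the middle one. Under a normal law, the middle interval has at least as much probability as one of the others. Hence $D(\varepsilon)\ge c/|n|$.

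For $|n|<n_0$, apply this to $n_0n$ and use $\chi(n_0n)\le n_0\chi(n)$.

It remains to treat the majorant. If $\widetilde D\ge D$ is concave, then $\widetilde D(\varepsilon)/\varepsilon$ is nonincreasing. With (ii), this gives $\widetilde D(\varepsilon)\ge c\min\{1/|n|,\varepsilon/\chi(n)\}$ for every $n\neq0$, that is, $\widetilde D\ge c\Omega$. Conversely, (i) gives $D(x)\le C\Omega(\varepsilon)(1+x/\varepsilon)$ for all $x>0$, and this affine function of $x$ equals $2C\Omega(\varepsilon)$ at $x=\varepsilon$. □

**Corollary 2.** *Let $r>d$ and $0<\kappa\le1$. Then $D(\varepsilon)=O(\varepsilon^\kappa)$ if and only if*

$$\inf_{n\ne0}|n|^{1/\kappa-1}\chi(n)>0. \tag{14}$$

*This requires $\kappa\le1-d/r$. There are sets $T$ for which (14) holds with $\kappa=1-d/r$, and for each of them*

$$c\,\varepsilon^{1-d/r}\le D(\varepsilon)\le C\,\varepsilon^{1-d/r},\qquad0<\varepsilon\le1.$$

*Proof.* Sufficiency of (14) follows from (i), since $\min\{1/|n|,\varepsilon/\chi(n)\}\le|n|^{\kappa-1}\{\varepsilon/\chi(n)\}^\kappa$. Necessity follows from (ii) on letting $\varepsilon$ decrease to $C\chi(n)/|n|$.

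Dirichlet's theorem ([2], Chapter I) provides, for each $N\ge1$, an $n\ne0$ with $|n|\le CN$ and $\chi(n)\le CN^{-d/(r-d)}$. So (14) forces $\kappa\le1-d/r$.

With $\kappa=1-d/r$, (14) is the definition of a badly approximable system of $r-d$ linear forms in $d$ variables, and such systems always exist [11]. For these, Dirichlet's $n$ has $|n|\ge cN$. Then (ii) gives $D(CN^{-r/(r-d)})\ge c/N$, and $D$ is nondecreasing. □

## 3. Examples

### 3.1. DS and Stieltjes distributions

Take $d=1$ and $T=\{0,-1\}$, so that $a=\log\delta$ and $\Sigma=\log k$ in (4). A DS density is then $f(y)=f_0(y)R(\log y)$, where $f_0$ is lognormal and $R$ is symmetric about $\log\delta$ with period $2\log k$.

This recovers Theorem 1 of [5]. The function $\psi(u)\propto f(\theta\sqrt u)/\sqrt u$ used there is its lognormal counterpart multiplied by $R(\log\theta+\frac12\log u)$. The condition $\psi(u)=\psi(1/(k^4u))$ expresses the symmetry of $R$ about $\log(\theta/k)$. Discrete and singular solutions come from other choices of $\rho$.

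The Stieltjes densities, for which $R(w)=1+b\sin\{2\pi(w-a)/\Sigma\}$ with $0<|b|\le1$, were found in [5] not to be DS. They are nevertheless covered by Theorem 1, with $T=\frac14+\frac12\mathbb Z$.

### 3.2. Two powers

Suppose that $Y^{\gamma_1}$ and $Y^{\gamma_2}$ are each within $\varepsilon$ of a DS law in total variation, the corresponding centres being admissible. Then $T=\{0,-\gamma_1,-\gamma_2\}$, and (14) says that

$$|\gamma_2/\gamma_1-p/n|\ge c\,n^{-1/\kappa}\quad\text{for all integers }p\text{ and }n\ge1.$$

If the ratio is irrational with finite irrationality exponent $\mu$, the supremum of the valid exponents $\kappa$ is therefore exactly $1/\mu$.

The pair $Y$, $Y^{\sqrt2}$ gives a worst Kolmogorov distance from lognormality of exact order $\sqrt\varepsilon$, and no pair gives a higher exponent. A Liouville ratio still characterises the lognormal, but admits no power bound at all.

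### 3.3. More powers

If $1,x_1,\dots,x_{r-1}$ is a basis over $\mathbb Q$ of a real number field of degree $r\ge2$, then $\max_j\operatorname{dist}(nx_j,\mathbb Z)\ge cn^{-1/(r-1)}$ for all $n\geq1$ ([2], Chapter V). So approximate double symmetry, with admissible centres, of the $r$ variables

$$Y,\quad Y^{2^{1/r}},\quad\dots,\quad Y^{2^{(r-1)/r}}$$

gives the optimal order $\varepsilon^{1-1/r}$. By Corollary 2, no finite collection of powers gives a linear bound.

## 4. Further remarks

Both halves of (7) matter already for $d=1$. The uniform law on $[-x,x]$ is within $O(x)$ of a $t$-symmetric law centred at $0$, and its distance from normality does not depend on $x$. At the other extreme, for any compactly supported $P$, the normalised version of $P+J_{t,m}P$ is $t$-symmetric and tends to $P$ in total variation as $tm\to+\infty$. So if either restriction is removed, $D(\varepsilon)$ no longer tends to zero.

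Theorem 2 has its conclusion in total variation, while Theorem 3 uses a weaker distance. The following result shows how far the stronger type of conclusion extends.

**Theorem 4.** *Let $T$ and $K$ be as in Section 2.3.*

*(a) If $d=1$ and $G$ is discrete, every $P\in\mathcal A(\varepsilon)$ is within $C\varepsilon$ in total variation of a $T$-symmetric law whose centres are within $C\varepsilon$ of the $m_j$.*

*(b) In all other cases there is a $c>0$ such that, for every $\varepsilon>0$, some $P\in\mathcal A(\varepsilon)$ with centres $m_j$ is at total variation distance at least $c$ from every $T$-symmetric law whose centres are within $c$ of the $m_j$.*

*Proof.* (a) Take $m_0=0$ and apply Lemma 1 with a generator $b_1$ of $G$. Put $\Sigma'=z_1/b_1=\Sigma+O(\varepsilon)$. The normalised version of $g_{\Sigma'}\rho$ is $T$-symmetric with centres $\Sigma't_j$, and is within $C\varepsilon$ of $Q$. For $\varepsilon>\varepsilon_0$, use $N(0,1)$.

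(b) Let $\Lambda$ be a lattice containing points $m_j$ near the $t_j$, with $m_0=0$. Let $P$ be proportional to $g_I$ times counting measure on $2\Lambda$. For the lattices below, these laws have uniformly bounded exponential moments. Tilting by $m_j-t_j$, as in the proof of Theorem 3(ii), therefore shows that $P\in\mathcal A(\varepsilon)$ once $\max|m_j-t_j|$ is small enough.

If $G$ is not discrete, take $\Lambda=N^{-1}\mathbb Z^d$ with $N$ large. Then $P$ is discrete and gives every hyperplane mass $O(1/N)$. By Theorem 1, a $T$-symmetric law either lies on a hyperplane or has no atoms. Its distance from $P$ is thus at least $2-O(1/N)$.

If $G$ is discrete and $d\ge2$, take $\Lambda=MG$ and $m_j=Mt_j$, with $M$ a nonsymmetric matrix near $I$. Suppose that a $T$-symmetric $Q$ has $\|P-Q\|<c$ and centres $m_j'$ within $c$ of the $m_j$. For small $c$, the atom of $Q$ at $0$ is bounded below independently of $c$ and $M$. By (1), so are its atoms at the points $2m_j'$. Taking $c$ smaller forces $m_j'\in\Lambda$, and then $m_j'=m_j$. Now (6) makes $M$ symmetric, a contradiction. □

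The statement in [5] that DS distributions are moment-equivalent to the lognormal needs a qualification. Their moments of even order are lognormal ones, by (5), but those of odd order need not be. If $W$ has density proportional to $e^{-w^2/2}(1+\cos\pi w)$, then $Y$ is DS and

$$E(Y^n)=e^{n^2/2}\,\frac{1+(-1)^ne^{-\pi^2/2}}{1+e^{-\pi^2/2}},\qquad n\in\mathbb Z.$$

No lognormal law has this moment sequence. Theorem 1 of [5] is unaffected.

Finally, Theorem 3 gives the order of the concave majorant of $D$ for every $T$ of the form in Section 2.3, and Corollary 2 gives the order of $D$ itself in the badly approximable case. We have not determined the order of $D(\varepsilon)$ at every $\varepsilon$ for general $T$.
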